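# Tilted Minimizers and the Complexity of Certifying Global Rates of Cyclic Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case one-sweep contraction $\chi_*$ of cyclic coordinate descent on a given SVM dual can be bounded above by spectral certificates and below by slow starting points. The resulting estimates of $1-\chi_*$ may be many orders of magnitude apart. We determine, up to an asymptotic factor of four, how close they can be brought in polynomial time.

For every box-constrained convex quadratic with $p$ coordinates and a unique optimizer, we compute a starting point whose decrease fraction is within a factor $4p+1$ of the worst one. The Hessian may be singular, and no boundary margin is needed. Conversely, a factor $(1-\varepsilon)p$ is NP-hard, even for positive-definite SVM duals with a known, strictly complementary optimizer. We also show that a computable growth matrix makes the spectral certificate accurate to a factor $O(p)$, that no growth matrix improves this order, and that the screened matrix can lose an unbounded factor with three coordinates. For deciding which of two coordinate orders is faster, the hardness threshold has order $\sqrt p$.

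## 1 Introduction

Exact cyclic coordinate minimization is a standard way to solve the box-constrained dual of a support vector machine (Hsieh et al., 2008). Every sweep multiplies the objective gap by at most some $\chi_*<1$, even when the Hessian is singular (Wang and Lin, 2014). For a positive-definite Hessian and an interior optimizer, $\chi_*$ is given by an eigenvalue. With active bounds, it is the supremum of a ratio of piecewise quadratics with possibly exponentially many pieces.

Gladin and Ibodova (2026) enclose $\chi_*$ on individual instances. Their upper bound is a spectral certificate built from screened boundary margins, and their lower bound comes from a local search for a slow starting point. Neither side has an approximation guarantee. In their linear-SVM experiments, the two estimates of the decrease fraction $1-\chi_*$ can differ by more than $10^6$, and the certificate is sometimes unavailable. This leads to our question: *how narrow an enclosure can be computed in polynomial time?*

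The answer is a ratio of order $p$. The algorithm rests on one observation. Perturb the linear term by a multiple of one column of the lower triangular part of the Hessian, and minimize. A sweep of the original method from this *tilted minimizer* makes little progress, however the updates are clipped. If some tilted minimizer has a large gap, it is therefore a slow start. If none does, the objective grows in precisely the directions needed to certify a fast rate.

We establish three results.

- The rate is determined up to a factor $4p$ by $p$ one-parameter families of convex problems (Theorem 1). This yields a polynomial-time enclosure of ratio $4p+1$ and a growth matrix that is always admissible when the optimizer is unique (Theorem 3). The screened matrix has no comparable guarantee (Proposition 2).
- An enclosure of ratio $(1-\varepsilon)p$ is NP-hard to compute. The same construction shows, with no complexity assumption, that every spectral certificate can lose a factor $p-17$ (Theorem 5).
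- Identifying the faster of two coordinate orders is NP-hard even when their decrease fractions differ by $(1-\varepsilon)\sqrt p$. At about twice that separation, the problem cannot be NP-hard unless NP = coNP (Theorem 6). This gives a worst-case answer to the question of Gladin and Ibodova about using rate bounds to select an order.

### 1.1 Related work

**Contraction factors and growth.** The closest work is Gladin and Ibodova (2026). We use their one-sweep inequalities, and our hard instances contain a version of their two-coordinate family. Park (2026) proves an exact variational identity for the contraction factor maximized over both starting points and linear terms. Here the linear term is fixed and the issue is computation.

For unit diagonal, the proof of Park's Lemma 3.2 and the scalar bound of Gladin and Ibodova together give
$$\frac1{4\nu_*}\le\frac1{1-\chi_*}\le1+\frac{4\|T\|^2}{\nu_*},$$
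where $\nu_*$ is the quadratic-growth constant and $T$ is the strictly lower triangular part of the Hessian. Even if $\nu_*$ is known exactly, this window can have ratio of order $p^2$. The example of Sun and Ye (2021) reaches its upper end up to a constant. In that example many nearly parallel coordinates take small steps, a mechanism we also use. Deducing growth from tilted problems or from gradient domination is a familiar technique (Drusvyatskiy and Lewis, 2013; Karimi et al., 2016). Our addition is a family of tilts whose minimizers are provably slow for a whole clipped sweep.

**Complexity of verification.** Tunçel (1999) proves hardness of approximation for a condition measure of linear programming, and Li et al. (2026) do so for Lipschitz constants of parametric quadratic programs. Ranjan and Stellato (2025) show that a general performance-verification problem for first-order methods is NP-hard. These results concern other quantities and do not give an approximation threshold for $\chi_*$. We take the idea of encoding cuts by positivity of a two-layer ReLU function from Froese et al. (2024).

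**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|x\|_W^2=x^\top Wx$. We write $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector. Complexity statements refer to rational data encoded in binary.

## 2 Problem and one-sweep bounds

Consider
$$\min_{x\in\mathcal B}f(x),\qquad f(x)=\tfrac12x^\top Hx-a^\top x,\qquad\mathcal B=\prod_{i=1}^p[0,r_i],\tag{1}$$
with $H\succeq0$, $H_{ii}>0$, and $r_i>0$. The hinge-loss SVM dual without an intercept is the case $a=\mathbf 1$, $r_i=C$. To keep the data rational we do not normalize the diagonal; rescaling coordinates does not affect the rate. Write $g=\nabla f$ and $\Delta=f-\min_{\mathcal B}f$, and let $x_*$ be an optimizer. Split
$$H=\Lambda+T+T^\top,\qquad L=\Lambda+T,$$
with $\Lambda$ diagonal and $T$ strictly lower triangular.

A sweep $\mathcal C$ minimizes $f$ exactly over coordinates $1,\dots,p$ in turn. Its decrease $D(x)=f(x)-f(\mathcal C(x))$ is positive at every nonoptimal $x$. Define
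$$\tau(x)=\frac{\Delta(x)}{D(x)}\ge1,\qquad\tau_*=\sup_{\Delta(x)>0}\tau(x)=\frac1{1-\chi_*}.$$
To *approximate $\tau_*$ within a factor $R$* means to output $\hat\tau$ with $\hat\tau\le\tau_*\le R\hat\tau$.

Let $y=\mathcal C(x)$ and $s=y-x$, and let $\mu_i$ be the $i$th partial derivative just after update $i$. Then
$$\mu=g(x)+Ls=g(y)-T^\top s,\qquad\mu_i(w-y_i)\ge0\quad(w\in[0,r_i]).\tag{2}$$
Update $i$ lowers $f$ by $\frac12H_{ii}s_i^2-\mu_is_i$, and $\mu_is_i\le0$. Convexity gives $\Delta(y)\le g(y)^\top(y-x_*)$. Hence
$$D(x)=\tfrac12\|s\|_\Lambda^2+\sum_i|\mu_is_i|,\qquad\Delta(y)\le s^\top T(y-x_*).\tag{3}$$

When $x_*$ is unique, a *growth matrix* is an $M\succeq0$ with $\Delta(x)\ge\frac12\|x-x_*\|_M^2$ on $\mathcal B$. In our scaling, Theorem 1 of Gladin and Ibodova (2026) states that if $H+M\succ0$ and $0<\theta<1$, then
$$\tau_*\le1+A_\theta(M),\qquad A_\theta(M)=\frac1{1-\theta}\max_{e\ne0}\frac{\|Te\|_{\Lambda^{-1}}^2}{e^\top(H+\theta M)e}.\tag{4}$$
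Their screened matrix is $M_{\rm scr}=H+2\operatorname{diag}(m_i/r_i)$, for margins $0\le m_i\le|g_i(x_*)|$.

## 3 Tilted minimizers enclose the rate

For each coordinate $i$, define
$$\ell_i(x)=(L^\top x)_i=\sum_{j\ge i}H_{ij}x_j,\qquad X_i(t)=\operatorname*{arg\,min}_{x\in\mathcal B}\{f(x)-t\ell_i(x)\},$$
and
$$\gamma_i=\sup\left\{\frac{2\Delta(x)}{H_{ii}t^2}:\ t\ne0,\ x\in X_i(t)\right\}.$$

**Theorem 1.** *Every $x\in X_i(t)$ satisfies*
$$D(x)\le\tfrac12H_{ii}t^2.\tag{5}$$
*If the optimizer of (1) is unique, then*
$$\max_i\gamma_i\ \le\ \tau_*\ \le\ \max\Big\{2,\ 4\sum_i\gamma_i\Big\}.\tag{6}$$
*In that case, for every positive $S\ge\sum_i\gamma_i$, the matrix $M_S=S^{-1}L\Lambda^{-1}L^\top$ is a positive-definite growth matrix, and $A_{1/2}(M_S)\le2p+4S$.*

*Proof sketch.* A sweep from $X_i(t)$ leaves the first $i-1$ coordinates fixed. On such displacements, $\ell_i$ agrees with a full row of $H$, so curvature limits the decrease to (5). Integrating along the tilt gives $\ell_i(x-x_*)^2\le2H_{ii}\gamma_i\Delta(x)$ throughout the box. Summing over $i$ controls $L^\top(x-x_*)$, which by (2) relates the gap to the sweep. Appendix A gives the details.

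### 3.1 Consequences and scope

Suppose that $H\succ0$, $\Lambda=I$, and $x_*$ is interior. Then $\tau_*=\lambda_{\max}(L^\top H^{-1}L)$ by Theorem 2 of Gladin and Ibodova, and the ratios defining $\gamma_i$ equal the diagonal entries of this matrix for small $t$. Thus (6) extends to clipped sweeps the fact that the top eigenvalue lies between the largest diagonal entry and the trace.

The lower bound can be exact. In the singular family of Gladin and Ibodova, the worst start $(1,0)$ belongs to $X_2(-\delta)$, and $\gamma_2=\tau_*=2r/\delta$.

The screened certificate is available only when the optimizer is unique, so Theorem 1 covers every instance that it covers. It also avoids the following loss.

**Proposition 2.** *For $0<\varepsilon\le1$, consider the SVM dual with $C=1$ and label-signed feature vectors $(1,\varepsilon)$, $(1,0)$, $(1+\varepsilon,-1)$. Then $\tau_*=O(\varepsilon^{-2})$. With exact margins, $M_{\rm scr}\succ0$, but $A_\theta(M_{\rm scr})\ge2\varepsilon^{-3}$ for every $\theta$.*

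The proof is in Appendix A.2.

## 4 A polynomial-time witness and certificate

For each $i$, solve the tilted problem on a geometric grid of positive and negative values of $t$. Run one sweep of the original method from each solution, and keep the start with the largest ratio $\tau(x)$.

**Theorem 3.** *Given (1) with a unique optimizer, one can compute in polynomial time a nonoptimal point $\hat x\in\mathcal B$ and a growth matrix $M\succ0$ such that*
$$\tau(\hat x)\le\tau_*\le(4p+1)\,\tau(\hat x),\qquad1+A_{1/2}(M)\le(6p+2)\,\tau_*.$$

Appendix B specifies the grid and proves the theorem. The running time is polynomial even when $\tau_*$ is exponentially large. Each auxiliary problem has the same Hessian and box as the original one.

## 5 A family with a hidden slow sweep

We reduce from unweighted MAX-CUT, which is NP-complete (Garey et al., 1976). The input is a graph on $\{1,\dots,N\}$ with edge set $E$ and an integer $1\le K\le|E|$. It is a *yes-instance* if some cut has at least $K$ edges. For $u=(u_0,\dots,u_N)\ge0$, put
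$$\psi(u)=\sum_{\{i,j\}\in E}|u_i-u_j|-(K-1)u_0-N\sum_{i=1}^N(u_i-u_0)_+=\sum_{k=1}^J\sigma_k(b_k^\top u)_+.$$
Here $J=2|E|+N+1$, $b_k\in\{0,\pm1\}^{N+1}$, and $|\sigma_k|\le J$.

Replacing $u_i$ by $\min\{u_i,u_0\}$ cannot decrease $\psi$. On $[0,u_0]^N$, the edge sum is convex and so is maximized at a vertex. Therefore $\psi\le0$ on the orthant for a no-instance. For a yes-instance, take a cut indicator with $u_0=1$ and scale it down to obtain $\bar u\in[0,1]^{N+1}$ with $\psi(\bar u)=1$.

Fix an integer $n\ge2$ and a small $\eta>0$, and set $\delta=\eta^7$. The variables are
$$\alpha=(\xi,z_1,\dots,z_n,\zeta,u,v)\in[0,2]^p,\qquad v\in\mathbb R^J,\qquad p=n+N+J+3.$$
Define a cost vector $c$ by
$$c_\xi=\delta,\qquad c_{z_l}=\eta^6+\delta(1-l/n),\qquad c_\zeta=0,\qquad c_{u_i}=c_{v_k}=\eta^8.$$
With $Z=\sum_lz_l$, let
$$\omega_0=(\mathbf 1+c)^\top\alpha-1,\qquad\omega_k=\eta^3b_k^\top u+v_k-\eta\sigma_kZ\quad(1\le k\le J),$$
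$$F(\alpha)=\frac12\sum_{k=0}^J\omega_k^2+\frac{\eta^6}2\|u\|^2+\frac{\eta^8}2\big(\xi^2+\|z\|^2\big)+c^\top\alpha.\tag{7}$$

Expansion gives $F=\frac12\alpha^\top H\alpha-\mathbf 1^\top\alpha+\frac12$, so this is an SVM dual with $C=2$ and $H_{ii}\ge1$. If the quadratic part vanishes, then $\xi,z,u$ vanish, hence so does $v$, and finally $\zeta$. Thus $H\succ0$. The optimizer $\alpha_*$ has $\zeta=1$ and all other coordinates zero, and $\Delta=F$. The optimal gradient is $c$, so strict complementarity holds.

Call $(\xi,z,\zeta,u,v)$ the *inner order* and $(\xi,\zeta,z,u,v)$ the *outer order*. Denote their values of $\tau_*$ by $\tau_{\rm in}$ and $\tau_{\rm out}$, and put $\tau_0=2/\delta$.

**Lemma 4.** *There is an absolute integer constant $\kappa$ such that the following hold for $0<\eta\le p^{-\kappa}$.*

*(a) For every graph, $\tau_{\rm out}\le(1+1/n)\tau_0$ and $\tau_{\rm in}\le(n+2)\tau_0$.*

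*(b) For a no-instance, $\tau_{\rm in}\le(1+1/n)\tau_0$.*

*(c) For a yes-instance, $\tau_{\rm in}\ge(n-1/n)\tau_0$.*

*(d) In the inner order, $A_\theta(M)\ge(n-1/n)\tau_0$ for every graph, every growth matrix $M$, and every $\theta$.*

Appendix C contains the proof. In a slow sweep, updating $\xi$ puts $\omega_0$ near $-\delta$, and updating $\zeta$ returns it to zero. Making this change in one step lowers $F$ by about $\delta^2/2$. Sharing it equally among $z_1,\dots,z_n$ lowers $F$ by only about $\delta^2/(2n)$. The margin $\eta^6$ blocks the second option unless the start has $\psi(u)>0$, which requires a large cut.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$, and consider SVM duals with $C=2$, a positive-definite Hessian, and a given strictly complementary optimizer.*

1. *Approximating $\tau_*$ within a factor $(1-\varepsilon)p$ is NP-hard, even when all numerators and denominators are polynomially bounded in $p$.*
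2. *Unless NP = coNP, no sound system of polynomial-size, polynomial-time checkable certificates can always establish an upper bound on $\tau_*$ of at most $(1-\varepsilon)p\,\tau_*$.*
3. *For every $p\ge18$, there is such an instance with $A_\theta(M)\ge(p-17)\tau_*$ for all growth matrices $M$ and all $\theta$.*

In particular, unless P = NP, no polynomial-time search for slow starts can improve the factor in Theorem 3 to $(1-\varepsilon)p$.

### 5.1 Comparing two coordinate orders

In *order comparison with gap $G$*, the input is a problem (1) with a unique optimizer and two coordinate orders. The value of $\tau_*$ for one order is promised to be at least $G$ times that for the other. The task is to decide whether the first order is the slower one.

**Theorem 6.** *For fixed $\varepsilon\in(0,1)$, order comparison with gap $(1-\varepsilon)\sqrt p$ is NP-hard on the class in Theorem 5. With gap $\lceil2\sqrt p\rceil+1$, both answers have polynomial-size certificates checkable in polynomial time. At that gap the problem is therefore not NP-hard under many-one reductions, unless NP = coNP.*

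Theorems 5 and 6 are proved in Appendix D.

## 6 Discussion

Part of the distance between certified and observed rates can be removed: tilted minimizers reduce it to a factor $4p+1$ whenever the optimizer is unique. The remaining factor of order $p$ persists even when the optimizer and all margins are known exactly.

We do not determine the best leading constant, which lies between one and four. The upper bound does not cover nonunique optimizers, and the hardness results concern the one-sweep factor rather than asymptotic rates. The algorithm solves many quadratic programs and so costs more than training. We have run no experiments, and how narrow (6) is on practical data remains to be measured.

## References

- D. Drusvyatskiy and A. S. Lewis (2013). Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. *SIAM J. Optim.* 23.
- V. Froese, M. Grillo, and M. Skutella (2024). Complexity of deciding injectivity and surjectivity of ReLU neural networks. arXiv:2405.19805.
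- M. R. Garey, D. S. Johnson, and L. Stockmeyer (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1.
- E. Gladin and E. Ibodova (2026). Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240.
- C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi, and S. Sundararajan (2008). A dual coordinate descent method for large-scale linear SVM. *ICML*.
- H. Karimi, J. Nutini, and M. Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
- M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan (1979). Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.* 20.
- X. Li, K. Liu, and K. You (2026). APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.
- J. Park (2026). A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.
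- V. Ranjan and B. Stellato (2025). Verification of first-order methods for parametric quadratic optimization. *Math. Program.*; arXiv:2403.03331.
- A. Schrijver (1986). *Theory of Linear and Integer Programming*. Wiley.
- R. Sun and Y. Ye (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185.
- L. Tunçel (1999). Approximating the complexity measure of Vavasis–Ye algorithm is NP-hard. *Math. Program.* 86.
- S. A. Vavasis (1990). Quadratic programming is in NP. *Inform. Process. Lett.* 36.
- P.-W. Wang and C.-J. Lin (2014). Iteration complexity of feasible descent methods for convex optimization. *JMLR* 15.

## A Proofs for tilted minimizers

### A.1 Proof of Theorem 1

**Slow starts.** Let $x\in X_i(t)$ and $s=\mathcal C(x)-x$. For $j<i$, the tilt does not depend on $x_j$, so $x$ already minimizes $f$ along coordinate $j$. This scalar minimizer is unique because $H_{jj}>0$. By induction, $s_j=0$ for all $j<i$, and therefore $\ell_i(s)=(Hs)_i$.

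Optimality for the tilted problem gives $g(x)^\top s\ge t\ell_i(s)$. Since $H\succeq0$, we have $(Hs)_i^2\le H_{ii}\|s\|_H^2$. Consequently
$$D(x)=-g(x)^\top s-\tfrac12\|s\|_H^2\le|t|\sqrt{H_{ii}}\,\|s\|_H-\tfrac12\|s\|_H^2\le\tfrac12H_{ii}t^2.$$
This proves (5). Together with $\Delta(x)\le\tau_*D(x)$, it gives $\gamma_i\le\tau_*<\infty$.

**Growth.** Assume that $x_*$ is unique, and set
$$\phi(t)=\max_{x\in\mathcal B}\{t\ell_i(x-x_*)-\Delta(x)\}.$$
This function is nonnegative, convex, and Lipschitz. Choose $x_t\in X_i(t)$. Wherever $\phi$ is differentiable, $\phi'(t)=\ell_i(x_t-x_*)$. Thus, for almost every $t>0$,
$$\left(\frac{\phi(t)}t\right)'=\frac{\Delta(x_t)}{t^2}\le\tfrac12H_{ii}\gamma_i.$$
As $t\downarrow0$, we have $\Delta(x_t)\le t\ell_i(x_t-x_*)\to0$. Compactness and uniqueness give $x_t\to x_*$, so
$$0\le\phi(t)/t\le\ell_i(x_t-x_*)\to0.$$
Integration yields $\phi(t)\le\frac12H_{ii}\gamma_it^2$ for $t>0$. Replacing $\ell_i$ by $-\ell_i$ treats $t<0$.

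Hence, for each $x\in\mathcal B$, the polynomial $\frac12H_{ii}\gamma_it^2-t\ell_i(x-x_*)+\Delta(x)$ is nonnegative for all $t$. It follows that $\ell_i(x-x_*)^2\le2H_{ii}\gamma_i\Delta(x)$. For any $S\ge\sum_i\gamma_i$, summation gives
$$\|L^\top(x-x_*)\|_{\Lambda^{-1}}^2\le2S\Delta(x).\tag{A.1}$$

**The upper bound.** For an arbitrary sweep from $x$ to $y$, (2) gives
$$\mu^\top(x-x_*)=\mu^\top(y-x_*)-\mu^\top s\le\sum_i|\mu_is_i|.$$
Use $\Delta(x)\le g(x)^\top(x-x_*)$, the identity $g(x)=\mu-Ls$, and (A.1) to obtain
$$\Delta(x)\le\sum_i|\mu_is_i|+\|s\|_\Lambda\sqrt{2S\Delta(x)}\le\sum_i|\mu_is_i|+S\|s\|_\Lambda^2+\tfrac12\Delta(x).$$
By (3), $\Delta(x)\le\max\{2,4S\}D(x)$. This proves (6).

**The growth matrix.** Inequality (A.1) says that $M_S$ is a growth matrix, and $M_S\succ0$ because $L$ is invertible. We have $Te=He-L^\top e$ and $\|He\|_{\Lambda^{-1}}^2\le p\|e\|_H^2$. Therefore
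$$\|Te\|_{\Lambda^{-1}}^2\le\big(\sqrt p\,\|e\|_H+\sqrt S\,\|e\|_{M_S}\big)^2\le(p+2S)\,e^\top\big(H+\tfrac12M_S\big)e.$$
Substitution in (4) gives $A_{1/2}(M_S)\le2p+4S$. ∎

### A.2 Proof of Proposition 2

With $\omega=x_1+x_2+(1+\varepsilon)x_3-1$, direct expansion gives
$$f(x)+\tfrac12=\tfrac12\omega^2+\tfrac12\varepsilon^2x_1^2+\tfrac12x_3^2+\varepsilon x_3(1-x_1).$$
All four terms are nonnegative on $[0,1]^3$. Thus $x_*=(0,1,0)$, $g(x_*)=(0,0,\varepsilon)$, and $\|x-x_*\|^2=O(\Delta(x)/\varepsilon^2)$. By (3), $\Delta(y)=O\big(\sqrt{D(x)\Delta(y)}/\varepsilon\big)$, which gives $\tau_*=O(\varepsilon^{-2})$.

The kernel of $H$ is spanned by $e=(1,-1-\varepsilon-\varepsilon^2,\varepsilon)$. Since $e_3\ne0$, the matrix $M_{\rm scr}=H+\operatorname{diag}(0,0,2\varepsilon)$ is positive definite. Moreover, $(Te)_2=H_{22}=1$ and $e^\top(H+\theta M_{\rm scr})e=2\theta\varepsilon^3$. Hence
$$A_\theta(M_{\rm scr})\ge\frac1{2\theta(1-\theta)\varepsilon^3}\ge\frac2{\varepsilon^3}.\qquad∎$$

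## B Proof of Theorem 3

We describe positive tilts. Negative tilts are handled identically with $-\ell_i$.

**Monotonicity.** Let $0<t<t'$, $x\in X_i(t)$, and $x'\in X_i(t')$. These points minimize $\Delta/t-\ell_i$ and $\Delta/t'-\ell_i$, respectively. Adding the two optimality inequalities gives
$$\Delta(x)\le\Delta(x').\tag{B.1}$$

**Small tilts.** The set $\{(t,x):t\ge0,\ x\in X_i(t)\}$ is a union of $3^p$ polyhedra. Each imposes $t\ge0$, $x\in\mathcal B$, and one of three conditions on every coordinate $j$:

- $x_j=0$ and the tilted partial derivative is nonnegative;
- $x_j=r_j$ and it is nonpositive;
- it is zero.

The minimum of $t$ on a nonempty such polyhedron is the value of a linear program. Its encoding length is bounded by a fixed polynomial in the input length (Schrijver, 1986, Chapter 10). Without enumerating the polyhedra, we can therefore write down $t_0>0$, of polynomial length, that is smaller than every positive minimum of this kind, for all $i$ and both signs.

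Take $x'\in X_i(t_0)$. A polyhedron containing $(t_0,x')$ must contain a point with $t=0$, and by uniqueness that point is $(0,x_*)$. With $d=x'-x_*$, convexity gives $x_*+\lambda d\in X_i(\lambda t_0)$ for $0\le\lambda\le1$. Comparing this minimizer with $x_*$ shows that
$$0\le\lambda g(x_*)^\top d+\tfrac12\lambda^2\|d\|_H^2=\Delta(x_*+\lambda d)\le\lambda^2t_0\ell_i(d).$$
Letting $\lambda\downarrow0$ forces $g(x_*)^\top d=0$, so $\Delta(x_*+\lambda d)=\lambda^2\Delta(x')$. Now apply (B.1) and let $\lambda\downarrow t/t_0$. This gives
$$\frac{\Delta(x)}{t^2}\le\frac{\Delta(x')}{t_0^2}\qquad(0<t<t_0,\ x\in X_i(t)).\tag{B.2}$$

**The grid.** Choose $\bar t>t_0$ of polynomial length with $H_{ii}\bar t^{\,2}\ge2\max_{\mathcal B}\Delta$ for every $i$. A crude entrywise bound on $\Delta$ suffices for this. Put $q=1+1/(10p)$, and use the grid $t_0,qt_0,q^2t_0,\dots$ up to its first point exceeding $\bar t$. It has polynomially many points, each of polynomial length.

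Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979). Compute $x_*$ and one member of $X_i(t)$ for every $i$ and every signed grid point. Add the vertices $0$ and $(r_1,\dots,r_p)$, at least one of which is nonoptimal. Evaluate $\tau$ exactly at each nonoptimal candidate, and let $\hat x$ attain the largest value $\hat\tau\ge1$.

By (5), every computed tilted minimizer satisfies $2\Delta(x)\le\hat\tau H_{ii}t^2$. Consider now any ratio in the definition of $\gamma_i$.

- For $t>\bar t$, it is at most $1$.
- For $t_0\le t\le\bar t$, applying (B.1) with the grid point in $(t,qt]$ bounds it by $q^2\hat\tau$.
- For $t<t_0$, (B.2) reduces to the previous case.

Thus $\sum_i\gamma_i\le pq^2\hat\tau\le S$, where $S=(p+\frac14)\hat\tau$. Theorem 1 gives $\tau_*\le(4p+1)\hat\tau$ and
$$1+A_{1/2}(M_S)\le1+2p+(4p+1)\hat\tau\le(6p+2)\tau_*.\qquad∎$$

## C Proof of Lemma 4

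In this appendix, $O(X)$ denotes a quantity bounded in absolute value by $X$ times a fixed polynomial in $p$. The polynomial does not depend on the graph, on $\eta$, or on the point considered. Only finitely many such polynomials occur. We choose $\kappa$ so that each $O(\sqrt\eta)$ term below is at most $1/(10p)$.

The entries of $H$ are $O(1)$, and $D\ge\frac12\|s\|^2$ because $H_{ii}\ge1$. The derivatives of (7) are
$$\begin{aligned}
\partial_\xi F&=(1+\delta)\omega_0+\delta+\eta^8\xi,\qquad\partial_\zeta F=\omega_0,\\
\partial_{z_l}F&=(1+c_{z_l})\omega_0+c_{z_l}+\eta^8z_l-\eta\textstyle\sum_{k\ge1}\sigma_k\omega_k,\\
\partial_{v_k}F&=(1+\eta^8)\omega_0+\eta^8+\omega_k,\\
\nabla_uF&=\big((1+\eta^8)\omega_0+\eta^8\big)\mathbf 1+\eta^6u+\eta^3\textstyle\sum_{k\ge1}\omega_kb_k.
\end{aligned}\tag{C.1}$$

### C.1 Bounds valid for every graph

Let $\alpha$ be feasible, with gap $F=F(\alpha)$, and put $e=\alpha-\alpha_*$ and $\rho=\sqrt{F/\delta}$. From (7),
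$$|\omega_k|\le\sqrt{2F},\qquad\|u\|\le\sqrt{2F}/\eta^3,\qquad Z^2\le2nZ\le2nF/\eta^6.$$
Since $\sqrt F/\eta^3=\sqrt\eta\,\rho$, the definitions of $\omega_k$ and $\omega_0$ give
$$\|z\|,\ \|u\|,\ \|v\|,\ (1+\delta)\xi+\zeta-1\ =\ O(\sqrt\eta\,\rho).\tag{C.2}$$
Also $\xi\le1+|\omega_0|$ and $\xi\le\min\{2,\rho^2\}\le\sqrt2\,\rho$. Hence
$$\xi^2\le\xi+\xi|\omega_0|\le(1+2\sqrt\delta)\rho^2.$$

Call a coordinate *exposed* if it comes after $\xi$ and no later than $\zeta$. There are $n+1$ exposed coordinates in the inner order and one in the outer order. Off the diagonal, $H_{i\xi}=(1+c_i)(1+\delta)$ and $H_{i\zeta}=1+c_i$.

By (C.2), an exposed coordinate has $(Te)_i=(1+c_i)(1+\delta)\xi+O(\sqrt\eta\,\rho)$. For a coordinate after $\zeta$, the contributions of $\xi$ and $\zeta$ combine into $(1+c_i)\big((1+\delta)\xi+\zeta-1\big)$. Finally, $(Te)_\xi=0$. Therefore
$$|(Te)_i|\le\begin{cases}(1+O(\sqrt\eta))\rho,&i\text{ exposed},\\O(\sqrt\eta\,\rho),&\text{otherwise.}\end{cases}\tag{C.3}$$

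Now let $\alpha$ be the endpoint of a sweep with decrease $D>0$, so that the ratio $\tau$ at its start is $1+F/D$. With $j$ exposed coordinates, (3) and (C.3) give
$$F\le\sqrt{2D}\,\sqrt{(j+O(\sqrt\eta))F/\delta}.$$
Thus $1+F/D\le(j+O(\sqrt\eta))\tau_0$, which proves (a).

### C.2 No-instances

Consider a sweep in the inner order with endpoint $\alpha$, displacement $s$, and decrease $D>0$. If $D>\delta F$, its ratio is below $1+1/\delta\le\tau_0$. So assume $D\le\delta F$. By (3), $F=O(\|s\|)=O(\sqrt{\delta F})$, and hence
$$F=O(\delta),\qquad\|s\|=O(\delta),\qquad\mu=\nabla F(\alpha)+O(\delta).$$

In particular $\rho=O(1)$. By (C.2), no coordinate equals $2$, and at least one of $\xi,\zeta$ is positive. It follows from (2) that $\mu\ge0$, with $\mu_i=0$ whenever $\alpha_i>0$. The first line of (C.1) then gives $\omega_0=O(\delta)$, and the third gives $\mu_{v_k}=\omega_k+O(\delta)$.

Put $\beta_k=\omega_k-v_k=\eta^3b_k^\top u-\eta\sigma_kZ$. If $v_k=0$, then $\beta_k=\omega_k\ge-O(\delta)$. If $v_k>0$, then $\beta_k<\omega_k=O(\delta)$. In both cases,
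$$\omega_k=(\beta_k)_++O(\delta).$$
Since $Z\ge0$, the inequality $\sigma_k(\beta_k)_+\le\eta^3\sigma_k(b_k^\top u)_+$ holds for either sign of $\sigma_k$. As $\psi\le0$, we obtain
$$\sum_{k\ge1}\sigma_k\omega_k\le\eta^3\psi(u)+O(\delta)\le O(\delta).$$

The second line of (C.1) now gives $\mu_{z_l}\ge\eta^6-O(\delta)\ge\eta^6/2$ for every $l$. The formula for $D$ in (3) implies
$$\sum_l|s_{z_l}|\le2D/\eta^6=2\eta D/\delta.$$
The $z$ coordinates therefore contribute $O(\eta D/\delta)$ to $s^\top Te$. Among the other coordinates, only $\zeta$ is exposed. By (3) and (C.3),
$$F\le O(\eta D/\delta)+\sqrt{2D}\,\sqrt{(1+O(\sqrt\eta))F/\delta}.$$
For $X=F/(\tau_0D)$, this reads $X\le O(\eta)+\sqrt{(1+O(\sqrt\eta))X}$. Hence $X\le1+O(\sqrt\eta)$, which proves (b).

### C.3 Yes-instances

Start from
$$z=0,\qquad\zeta=0,\qquad u=\eta^2\bar u,\qquad v_k=\eta^5(-b_k^\top\bar u)_+,$$
and choose $\xi$ so that $\omega_0=-\delta$. Then $\xi=1+O(\eta^2)$, so the start is feasible and its gap is at least $(1-O(\eta^2))\delta$. For $k\ge1$ we have $\omega_k=\eta^5(b_k^\top\bar u)_+$, so
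$$\eta\sum_{k\ge1}\sigma_k\omega_k=\eta^6\psi(\bar u)=\eta^6.$$

At the start, $\partial_\xi F=O(\eta\delta)$. The first update thus moves by $O(\eta\delta)$ and lowers $F$ by $O(\eta^2\delta^2)$. During the updates of $z$, as long as $Z\le2\delta$, we have $\omega_0=O(\delta)$, and (C.1) gives uniformly
$$\partial_{z_l}F=\omega_0+\delta(1-l/n)+O(\eta\delta).\tag{C.4}$$

We claim that just before the update of $z_l$,
$$Z\le\frac{2\delta(l-1)}n,\qquad\omega_0=-\delta\Big(1-\frac{l-1}n\Big)+O(\eta\delta).$$
This holds for $l=1$. If it holds for $l$, then (C.4) gives $\partial_{z_l}F=-(1+O(\eta))\delta/n$. The corresponding diagonal entry is $1+O(\eta^2)$. The update is therefore unclipped, increases $z_l$ by at most $2\delta/n$, and lowers $F$ by $(1+O(\eta))\delta^2/(2n^2)$. Afterward $\partial_{z_l}F=0$, so (C.4) gives the claim for $l+1$. The error comes directly from (C.4) at each step and does not accumulate.

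After the update of $z_n$, we have $\omega_0=O(\eta\delta)$ and $\omega_k=\eta^5(b_k^\top\bar u)_++O(\eta\delta)$ for $k\ge1$. By (C.1), the derivatives in $\zeta$ and $u$ are $O(\eta\delta)$, and
$$\partial_{v_k}F=\eta^5(b_k^\top\bar u)_++O(\eta\delta).$$
Whenever the first term is positive, $v_k=0$ and so $v_k$ cannot decrease. Let $s'$ and $D'$ be the displacement and decrease over the rest of the sweep. Convexity gives
$$\tfrac12\|s'\|^2\le D'\le-\nabla F^\top s'\le O(\eta\delta)\|s'\|,$$
so $D'=O(\eta^2\delta^2)$.

The whole sweep lowers $F$ by $(1+O(\eta))\delta^2/(2n)$. Its ratio is at least $(n-O(\eta))\tau_0$, which proves (c).

### C.4 Arbitrary growth matrices

Let $\alpha$ have $\xi=1/(1+\delta)$ and all other coordinates zero, and put $e=\alpha-\alpha_*$. Then $e^\top He\le\eta\delta$. Every growth matrix satisfies $e^\top Me\le2F(\alpha)\le(2+\eta)\delta$. Since $\theta(1-\theta)\le\frac14$,
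$$(1-\theta)\,e^\top(H+\theta M)e\le(1+O(\eta))\delta/2.$$
In the inner order, $(Te)_{z_l}=1+c_{z_l}$ for each $l$, so $\|Te\|_{\Lambda^{-1}}^2\ge n-O(\eta^2)$. Substitution in (4) proves (d). ∎

## D Proofs of the complexity results

### D.1 Proof of Theorem 5

Use the inner order with $\eta=p^{-\kappa}$. Choose $n$ polynomially bounded in the graph size and large enough that
$$n-1=p-(N+J+4)>(1-\varepsilon)p.$$
All numerators and denominators in (7) are polynomially bounded. The thresholds in Lemma 4(b) and (c) have ratio
$$\frac{n-1/n}{1+1/n}=n-1.$$

On a no-instance, an upper bound of at most $(1-\varepsilon)p\,\tau_*$ is therefore smaller than $(n-1/n)\tau_0$. On a yes-instance, no valid upper bound is that small. An approximation algorithm would thus decide MAX-CUT, proving part 1. A certificate system as in part 2 would give short proofs for its no-instances, implying NP = coNP.

For part 3, take a triangle with $K=3$. This is a no-instance with $p=n+16$. Lemma 4(b) and (d) give $A_\theta(M)\ge(n-1)\tau_*=(p-17)\tau_*$. ∎

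### D.2 Proof of Theorem 6

**Hardness.** In a direct sum of two problems, gaps and decreases add. The value of $\tau_*$ is the larger of the two values, since either summand can be started at its optimizer.

Form the direct sum of two instances of (7). The first encodes the given graph and has $n=h^2$. The second encodes a single edge with $K=1$, which is a yes-instance, and has $n=h$. The total dimension is $p=h^2+h+N+J+13$, and both summands use $\eta=p^{-\kappa}$.

Order I is inner on the first summand and outer on the second. Order II makes the opposite choices. By Lemma 4,
$$(h-1/h)\tau_0\le\tau_{\rm II}\le(h+2)\tau_0.$$
For a yes-instance, $\tau_{\rm I}\ge(h^2-1)\tau_0\ge(h-2)\tau_{\rm II}$. For a no-instance, $\tau_{\rm I}\le(1+1/h)\tau_0\le\tau_{\rm II}/(h-1)$. A polynomially large $h$ ensures $h-2\ge(1-\varepsilon)\sqrt p$.

**Certificates for larger gaps.** Put $R=4p+1$ and $G=\lceil2\sqrt p\rceil+1$, so that $G^2>R$. Use Theorem 3 to compute $\hat\tau$ with $\hat\tau\le\tau_{\rm II}\le R\hat\tau$, and set $B=R\hat\tau/G$.

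If order I is slower, then $\tau_{\rm I}\ge G\hat\tau>B$. If order II is slower, then $\tau_{\rm I}\le\tau_{\rm II}/G\le B$. Thus order I is slower exactly when some $x\in\mathcal B$ satisfies
$$B\,D_{\rm I}(x)-\Delta(x)<0,$$
where $D_{\rm I}$ is the one-sweep decrease in order I.

Fixing which updates are clipped, and at which endpoints, defines a rational polytope of polynomial description length on which the sweep is affine. On that polytope the left side is a rational quadratic. A quadratic attains its minimum over a rational polytope at a point of polynomial encoding length (Vavasis, 1990). Hence a witness of polynomial size exists whenever any witness does, and one sweep checks it. Exchanging the two orders gives certificates for the opposite answer. ∎
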